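# VOLUME SAMPLING FOR k-MEDIAN IN EVERY METRIC SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an algorithm samples directly from private weights, a whole set of matrix rows drawn by volume sampling costs no more privacy than one row. Cluster centers are drawn one at a time, and each is charged separately. We ask whether clustering has a joint sample of its own. The obstacle is geometric: volume sampling rests on the rule "volume equals base times height," and a metric space has no determinant. We show that the rule holds in every metric space up to a factor of two. There is an explicit set function $V$, built from traveling-salesman paths at all scales, with $\frac12 d(x,S)\le V(S\cup\{x\})/V(S)\le 2d(x,S)$. The distortion of four cannot be reduced below three. One sample of $2k-1$ centers, drawn in proportion to $V$ times the product of the weights, has expected cost at most 16 times the optimal $k$-median cost. With exactly $k$ centers, $R$ joint samples give ratio $O(Rk^{1/R})$, and every algorithm with $R$ sampling steps has ratio $\Omega(k^{1/R})$. In particular, $O(\log k)$ steps recover the $O(\log k)$ guarantee for which $k$-means++ uses $k$ steps. The results extend to $k$-means and to any number of extra centers.

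## 1 INTRODUCTION

Anonymous (2027) studies optimization over public locations with private weights. Its algorithms raise the weights to a minimum value $\kappa$ and then sample from them. A step whose unnormalized probabilities are multi-affine in the weights costs $\log(1+1/\kappa)$ in privacy. An algorithm with $R$ steps is therefore run with $\kappa\approx R/\epsilon$, and its error bound grows with $\kappa$.

The two applications in that paper use this rule very differently. For row subset selection, one volume sample of $2r-1$ rows already gives a constant-factor projection error. For $k$-median, initialization alone takes $k$ steps, and local search takes many more. We ask whether this difference is necessary. Can one assign a public coefficient to each set of centers, so that sampling in proportion to the coefficient times the product of the weights gives a good clustering for every weight vector?

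The analysis of volume sampling indicates what is needed. Adding a row multiplies the volume by the distance from that row to the current span. For clustering, adding a point should multiply the volume by its distance to the nearest current center. A product of such distances depends on the order of insertion, so it does not define a set function. The standard volume of a finite metric is the product of the edge lengths of a minimum spanning tree (Feige, 2000). It can violate the desired rule by a factor exponential in the number of points.

The spanning tree fails because deleting a vertex of high degree changes many edges. Deleting a vertex from a path changes only two. We therefore write the logarithm of the tree volume as an integral over scales, and replace the tree by a shortest Hamiltonian path separately at each scale.

**Our contributions.** Suppose that $\ell\ge k$ centers are returned, and let $\rho=(\ell+1)/(\ell+1-k)$.

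- We construct a volume that satisfies the base-times-height rule within a factor of two, for all subsets of all finite metric spaces (Theorem 4.1). Its distortion is four, and distortion below three is impossible even on trees (Proposition 4.2).
- One joint sample has ratio $8\rho$ for $k$-median and $64\rho$ for $k$-means (Theorem 5.1). The factor $\rho$ is the same as for matrices. With $R$ samples the ratio is $O(R\rho^{1/R})$ (Theorem 5.2). These bounds do not depend on the number of locations, the dimension, or the aspect ratio.
- Every $R$-step algorithm has ratio at least $\rho^{1/R}/40$, so our bounds are tight for every fixed $R$. In the larger class of algorithms that are as insensitive to the weights as $R$ steps, the optimal ratio is $\Theta(\rho^{1/R})$, uniformly in $R$ (Theorem 5.3).

**Organization.** Sections 2 and 3 cover earlier work and the model. Section 4 constructs the volume. Section 5 gives the clustering bounds and their consequence for privacy, and Section 6 treats computation. The longer proofs are in the appendix.

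## 2 Related Work

**Volume sampling.** Deshpande et al. (2006) prove the ratio $k+1$ for matrices, and Guruswami & Sinop (2012) prove the ratio $\rho$. Section 5.1 uses their double-counting argument. Two extreme cases of joint sampling have appeared for clustering. Ostrovsky et al. (2006) draw their first two centers in proportion to squared distance. Escoffier et al. (2011) choose $k$ of $k+1$ points by dropping one with probability inversely proportional to its nearest-neighbor distance. Determinantal processes have also been proposed for choosing centers (Kang, 2013; Agarwal et al., 2014). We know of no earlier one-step rule whose ratio, for general $k$ and general metrics, depends on $k$ alone.

**Volumes of metric spaces.** Feige (2000) defines a volume through Euclidean contractions and shows that, after normalization, it agrees with the tree volume within $2^{O(|S|)}$. Such an estimate is too coarse to control one insertion. Newman & Rabinovich (2010) study volumes of sets of one fixed size. Measuring a set separately at every scale also underlies magnitude (Leinster, 2013). The bound on inserting a point into a tour is classical (Rosenkrantz et al., 1977).

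**Adaptive sampling for clustering.** Distance sampling gives ratio $O(\log k)$ in $k$ steps (Arthur & Vassilvitskii, 2007), and a constant ratio with $O(k)$ centers in $O(k)$ steps (Aggarwal et al., 2009; Wei, 2016). Makarychev et al. (2020) and Kaplan & Naori (2026) sharpen these bounds. The round bound for $k$-means$\|$ depends on the data, and that algorithm ends by reclustering a weighted sample (Bahmani et al., 2012). Our multi-step analysis uses the covered and uncovered clusters of Arthur & Vassilvitskii, the charging of wasted centers in Dasgupta (2013), and a split of clusters by cost as in Grunau et al. (2023). Those arguments treat one center at a time. We replace their one-point estimates by exchange arguments for whole batches.

**Private clustering.** The sampling model and the grouped weights are due to Anonymous (2027). General pure-DP algorithms for metric $k$-median are given by Gupta et al. (2010) and Ghazi et al. (2024). Our subject is what direct sampling can achieve, and we do not improve their worst-case additive errors.

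## 3 Problem Setup

Let $(\mathcal X,d)$ be a public metric on $m$ points. The private weights $u_x>0$ are indexed by a public set $\mathcal K\subseteq\mathcal X$. Fix $p\ge1$ and write
$$\Phi_u(S)=\sum_{x\in\mathcal K}u_x\,d(x,S)^p,\qquad \mathrm{OPT}_k(u)=\min_{O\subseteq\mathcal X,\ |O|=k}\Phi_u(O).$$
The cases $p=1,2$ are $k$-median and $k$-means. We abbreviate these quantities to $\Phi$ and $\mathrm{OPT}$. An algorithm returns $\ell$ centers, where $1\le k\le\ell<|\mathcal K|$. It has *ratio* $\alpha$ if $\mathbb E\Phi(S)\le\alpha\,\mathrm{OPT}$ for every $u$. Set
$$j=\ell+1-k,\qquad \rho=(\ell+1)/j.$$
Constants in asymptotic notation depend only on $p$. We write $S+x$ and $S-x$ for insertion and deletion.

A *sampling step* returns $y$ from a finite set with probability $Q_y(u)/\sum_{y'}Q_{y'}(u)$. Each $Q_y$ is a multi-affine polynomial with nonnegative coefficients. The coefficients may depend on public information, independent coins, and earlier outputs. An *$R$-step algorithm* accesses $u$ only through at most $R$ such steps.

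An algorithm is *$R$-stable* if multiplying one weight by $t\ge1$ changes the probability of every event by a factor in $[t^{-R},t^R]$. Such a change multiplies each $Q_y$, and their sum, by a factor in $[1,t]$. Hence every $R$-step algorithm is $R$-stable. This is the privacy calculation of Anonymous (2027).

For the analysis, fix an optimal set $O$ and let $\delta_x=d(x,O)$. Partition $\mathcal K$ by nearest center into $k$ *clusters*, some possibly empty. Order each cluster by increasing $\delta_x$, with ties fixed arbitrarily. Then
$$d(x,y)\le2\delta_x\quad\text{whenever $y$ precedes $x$ in a cluster.}\tag{1}$$
The contributions of a cluster $A$ to $\Phi(S)$ and $\mathrm{OPT}$ are denoted by $\Phi_A(S)$ and $\mathrm{OPT}_A$.

## 4 A Volume for Every Metric

### 4.1 Paths at Every Scale

For $r>0$, let $d_r=\min\{d,r\}$, which is again a metric. For nonempty $S$, let $P_r(S)$ be the minimum $d_r$-length of a path that visits each point of $S$ once. Define
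$$\log V(S)=\int_0^\infty\Big(P_r(S)-(|S|-1)\min\{1,r\}\Big)\frac{dr}{r^2}.\tag{2}$$
The integrand vanishes for small $r$ and is bounded by a multiple of $r^{-2}$, so the integral converges. Singletons have volume one. For every $h>0$,
$$\int_0^\infty\big(\min\{h,r\}-\min\{1,r\}\big)\frac{dr}{r^2}=\log h,\tag{3}$$
because both sides vanish at $h=1$ and have derivative $1/h$.

Let $x\notin S$ and $h=d(x,S)$. Appending $x$ to an optimal path for $S$ costs at most $r$. Inserting it directly after its nearest neighbor costs at most $2h$, by the triangle inequality.

In the other direction, delete $x$ from an optimal path for $S+x$. If $x$ is an endpoint, this saves at least $\min\{h,r\}$. If $x$ lies between $y$ and $z$, it saves $d_r(y,x)+d_r(x,z)-d_r(y,z)$. This amount is nonnegative and is also at least $2\min\{h,r\}-r$. Considering $r\ge2h$ and $r<2h$ separately gives
$$2\min\{h,r\}-\min\{2h,r\}\ \le\ P_r(S+x)-P_r(S)\ \le\ \min\{2h,r\}.\tag{4}$$
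Subtract $\min\{1,r\}$ throughout and integrate against $dr/r^2$. By Equation (3), the left side becomes $2\log h-\log 2h=\log(h/2)$, and the right side becomes $\log 2h$. This proves the following theorem.

**Theorem 4.1.** *In every finite metric space, for every nonempty $S$ and every $x\notin S$,*
$$\tfrac12\,d(x,S)\ \le\ \frac{V(S+x)}{V(S)}\ \le\ 2\,d(x,S).$$

The theorem has a consequence that does not mention $V$. Take any sequence of insertions and deletions that keeps a set nonempty and returns it to its initial value. At each operation, record the distance from the affected point to the rest of the set. Then the geometric means of these distances over insertions and over deletions differ by a factor of at most four.

### 4.2 Comparing with Other Volumes

Say that a positive function $F$ on nonempty sets has *distortion* $D$ if there is $a>0$ such that $F(S+x)/F(S)$ always lies between $a\,d(x,S)$ and $Da\,d(x,S)$.

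If minimum spanning trees replace paths in Equation (2), then Equation (3) gives the tree volume. On the line the two coincide and equal the product of consecutive gaps. On a star with $n$ unit edges, the leaves have tree volume $2^{n-1}$, and adding the hub lowers it to one. Thus the tree volume has exponential distortion.

For $k$-median one could instead embed the metric in Hilbert space by a map $f$ and use squared simplex volumes. Already for pairs, this requires $\|f(x)-f(y)\|^2$ to approximate $d(x,y)$. On a constant-degree expander, the Poincaré inequality then forces distortion $\Omega(\log m)$ (Linial et al., 1995).

No other construction can improve much on Theorem 4.1.

**Proposition 4.2.** *For every $D<3$, some finite subset of a weighted tree admits no function of distortion $D$.*

## 5 Clustering with Joint Samples

For nonempty $S\subseteq\mathcal K$, let $\mu(S)=V(S)^p\prod_{x\in S}u_x$. For $x\in\mathcal K\setminus S$, Theorem 4.1 gives
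$$2^{-p}\,u_xd(x,S)^p\mu(S)\ \le\ \mu(S+x)\ \le\ 2^p\,u_xd(x,S)^p\mu(S).\tag{5}$$
This is the only property of $V$ used in this section.

### 5.1 One Sampling Step

Draw an $\ell$-set $S\subseteq\mathcal K$ with probability proportional to $\mu(S)$. Since $V$ is public, this is one sampling step.

Let $Z_i=\sum_{|S|=i}\mu(S)$. Sum the first inequality of Equation (5) over $S$ and $x$. Each $(i+1)$-set occurs $i+1$ times, so
$$\sum_{|S|=i}\mu(S)\Phi(S)\le2^p(i+1)Z_{i+1}.\tag{6}$$
In a set $T$ of size $\ell+1$, at most $k$ points are the first point of $T$ in their cluster. At least $j$ other points $x$ remain. By Equations (1) and (5), each satisfies $\mu(T)\le4^pu_x\delta_x^p\,\mu(T-x)$. Summing over $T$ and these points gives $jZ_{\ell+1}\le4^p\,\mathrm{OPT}\,Z_\ell$. Combining this with Equation (6) proves the next result.

**Theorem 5.1.** *In every metric space, one sample of $\ell$ centers proportional to $\mu$ satisfies*
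$$\mathbb E\Phi(S)\le8^p\,\frac{\ell+1}{\ell+1-k}\,\mathrm{OPT}_k(u)$$
*for all weights $u$ and all $k\le\ell$.*

### 5.2 Several Sampling Steps

Fix positive batch sizes $n_1,\dots,n_R$ with sum $\ell$, and let $S_0=\varnothing$. In step $t$, draw a set $S_t\supseteq S_{t-1}$ with $n_t$ new points, with probability proportional to $\mu(S_t)$. Write $N_t=\ell+1-|S_t|$.

A center is wasted when its cluster already contains another center. Wasted centers can leave other clusters with none. We show that the number of centers wasted in step $t$, multiplied by $\Phi(S_t)$, has expectation $O(n_t\,\mathrm{OPT})$. We also show that each of them is responsible for expected final cost $O(\Phi(S_t)/\max\{N_t,j\})$. The second estimate uses a supermartingale, so the factor of two in Theorem 4.1 does not compound over the steps.

**Theorem 5.2.** *For all batch sizes,*
$$\mathbb E\Phi(S_R)\le 11\cdot128^p\Big(1+\sum_{t=1}^R\frac{n_t}{\max\{N_t,j\}}\Big)\mathrm{OPT}.\tag{7}$$
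*Consequently, for every $R\ge1$, there is an $R$-step algorithm with ratio $O(R\rho^{1/R})$.*

Batches of size one give ratio $O(1+\log\rho)$, as for distance sampling. Geometrically decreasing batches give the same ratio in $\lceil\log\rho\rceil$ steps instead of $\ell$.

### 5.3 Why the Number of Steps Matters

Consider $k+1$ equidistant locations with $\ell=k$. When all weights equal $L$, some location is omitted with probability at most $1/(k+1)$. Lower its weight to one. An $R$-stable algorithm now omits it with probability at most $L^R/(k+1)$, and pays $L$ times the optimum otherwise. This forces ratio $\Omega(k^{1/R})$. Appendix C extends the argument to all $\ell$.

For $R=1$, Theorem 5.1 matches this bound. For $R\ge2$, it is matched by a stable algorithm that perturbs the logarithms of the weights and clusters the result.

**Theorem 5.3.** *Let $1\le k\le\ell$, and let $R\ge1$ be an integer.*

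*(a) On the uniform metric with $\ell+j$ points, every $R$-stable algorithm has ratio at least $\rho^{1/R}/40$. This holds even for integer weights above any prescribed minimum.*

*(b) On every metric, some $R$-stable algorithm has ratio $O(\rho^{1/R})$. For $R\ge2$ it runs in polynomial time.*

Thus a constant ratio takes one step with $2k-1$ centers, but needs $\Omega(\log k)$ steps with $k$ centers. Part (a) does not apply to all private algorithms. Additive noise and the exponential mechanism need not be stable in our sense.

### 5.4 Private k-Median with Grouped Weights

Let $p=1$, let $\Delta$ be the diameter, and let $w$ be a vector of private counts. Anonymous (2027, Section 4) releases a set $H$ of heavy locations with privacy cost $\epsilon_g$. It pools the other counts at the representatives of $K$ public groups and raises small totals to $\kappa$. We use two facts proved there about the resulting weights $u$.

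First, $H$ determines the support $\mathcal K$, all weights are at least $\kappa$, and for fixed $H$ one record changes at most one weight, by at most one. Second, on an event $\mathcal E_g$ of probability at least $1-\beta_g$ that depends only on the threshold noise, every $S$ satisfies
$$\Phi_w(S)\le\Phi_u(S)+T_H,\qquad \mathrm{OPT}_k(u)\le\mathrm{OPT}_k(w)+T_H+\Delta P_H.$$
Here $T_H$ is the total distance from pooled records to their representatives, and $P_H\le K\kappa$ is the added weight.

Run an $R$-stable algorithm on $u$, or return all of $\mathcal K$ if $|\mathcal K|\le\ell$. The first fact bounds the additional privacy cost by $R\log(1+1/\kappa)$. The second transfers the ratio to $w$.

**Corollary 5.4.** *Let $\kappa=\lceil(e^{\epsilon_s/R}-1)^{-1}\rceil$. An $R$-stable algorithm with ratio $\alpha$ gives a pure $(\epsilon_g+\epsilon_s)$-DP algorithm that, for every threshold noise in $\mathcal E_g$, satisfies*
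$$\mathbb E\Phi_w(S)\le\alpha\,\mathrm{OPT}_k(w)+(\alpha+1)T_H+\alpha\Delta P_H.$$
*One may take $\alpha=16$ and $R=1$ with $2k-1$ centers. One may also take $\alpha=O(1)$ and $R=2+\lceil\log k\rceil$ with $k$ centers, in polynomial time.*

For fixed failure probabilities, Theorem 5.2 of Anonymous (2027) returns $k$ centers using $R=\Theta(k\log\log k)$. Its bound also has a term of order at least $\Delta k^2/\epsilon$ from private swaps, which is absent here.

## 6 Running Time

The definition of $V$ involves shortest Hamiltonian paths. Replacing them by a linear relaxation in the style of Held & Karp (1970) preserves Equation (4).

**Proposition 6.1.** *For every rational metric there is a function $V'$ with $0.47\,d(x,S)\le V'(S+x)/V'(S)\le2\,d(x,S)$, such that $\log_2V'(S)$ is computable exactly in polynomial time.*

The joint sample can also be drawn without enumerating all $\ell$-sets. We use exact real arithmetic and do not regard the running time as a released output.

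**Proposition 6.2.** *The sample in Theorem 5.1 can be drawn exactly in expected time $\mathrm{poly}(m)+\ell^{O(\ell)}$.*

We do not have a sampler for general metrics that is polynomial in $\ell$. Theorems 5.1 and 5.2 bound the number of sampling steps, which is the quantity charged to the privacy budget.

## 7 Conclusion

Every metric space has a volume that obeys the base-times-height rule within a factor of two. Sampling from it gives clustering the one-step guarantee known for matrices, and gives the optimal ratio, up to constants, for every fixed number of steps. Three questions remain. We do not know the best distortion between three and four, whether sampling steps alone can remove the factor $R$ in Theorem 5.2, or whether some volume of constant distortion can be sampled in polynomial time.

## A Proof of the Distortion Lower Bound

*Proof of Proposition 4.2.* Take $n\ge2$ rays from a common hub. For $0\le t\le n$, let $L_t$ consist of the $n$ points at distance $3^t$ from the hub. Suppose $F$ has distortion $D$ on the union of these sets. Dividing $F(S)$ by $a^{|S|}$, we may assume $a=1$.

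To pass from $L_t$ to $L_{t+1}$, insert the $n$ new points and then delete the $n$ old ones. In every operation the nearest-neighbor distance is $2\cdot3^t$. Therefore $F(L_{t+1})\le D^nF(L_t)$, and $F(L_n)\le D^{n^2}F(L_0)$.

Choose $x\in L_0$ and $y\in L_n$. All distances within $L_t$ equal $2\cdot3^t$, so
$$F(L_0)\le(2D)^{n-1}F(\{x\}),\qquad F(L_n)\ge(2\cdot3^n)^{n-1}F(\{y\}).$$
Building $\{x,y\}$ in both orders gives $F(\{x\})\le DF(\{y\})$. Hence $3^{n(n-1)}\le D^{n^2+n}$, that is, $D\ge3^{(n-1)/(n+1)}$. This tends to three. □

## B Proofs for Several Sampling Steps

A set *hits* a cluster if it intersects it, and *misses* it otherwise. Split $\Phi(S)=\Phi^{\rm hit}(S)+\Phi^{\rm miss}(S)$ accordingly, with $\Phi^{\rm hit}(\varnothing)=0$. The *waste* $\omega(S)$ is $|S|$ minus the number of clusters hit. It does not decrease when points are added, and $S$ misses exactly $k-|S|+\omega(S)$ clusters.

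Each lemma below concerns one batch of size $n\ge1$ added to a fixed set $C$. Let $\mathcal F$ be the family of sets $S$ with $C\subseteq S\subseteq\mathcal K$ and $|S|=|C|+n$. The sample $S\in\mathcal F$ has probability $\mu(S)/Z$.

### B.1 Clusters That Are Hit

**Lemma B.1.** *If $C$ misses $A$, then*
$$\mathbb E\big[\Phi_A(S)\mathbf 1[S\text{ hits }A]\big]\le(2^p+8^p)\,\mathrm{OPT}_A\,\mathbb P[S\text{ hits }A].$$

*Proof.* Suppose $S$ hits $A$, and let $x$ be the first point of $S\cap A$. By Equation (1), the points of $A$ after $x$ contribute at most $2^p\mathrm{OPT}_A$ to $\Phi_A(S)$.

For a point $y\in A$ before $x$, let $S'=S+y-x$. This set belongs to $\mathcal F$ because $x\notin C$. Equations (5) and (1) give
$$u_yd(y,S)^p\mu(S)\le2^p\mu(S+y)\le8^pu_x\delta_x^p\,\mu(S').$$
The pair $(S',x)$ determines $(S,y)$, since $y$ is the first point of $S'\cap A$. The sum over all $(S,y)$ is therefore at most $8^p\mathrm{OPT}_A\sum_{S'\text{ hits }A}\mu(S')$. Divide by $Z$. □

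The cost of a cluster cannot increase in later steps, and each cluster is first hit in at most one step. Summing Lemma B.1 over steps and clusters gives, for every $t$,
$$\mathbb E\Phi^{\rm hit}(S_t)\le(2^p+8^p)\,\mathrm{OPT}\le\tfrac54\,8^p\,\mathrm{OPT}.\tag{8}$$

### B.2 Wasted Centers

**Lemma B.2.** $\ \mathbb E\big[(\omega(S)-\omega(C))\Phi(S)\big]\le(n+1)\big(4^p\Phi^{\rm hit}(C)+8^p\,\mathrm{OPT}\big)$.

*Proof.* Let $T$ range over the supersets of $C$ with $n+1$ new points. By Equation (5) and the monotonicity of $\omega$,
$$\sum_{S\in\mathcal F}\mu(S)(\omega(S)-\omega(C))\Phi(S)\le2^p(n+1)\sum_T\mu(T)(\omega(T)-\omega(C)).$$
The difference $\omega(T)-\omega(C)$ counts two kinds of points $x\in T\setminus C$. A point of the first kind lies in a cluster hit by $C$, and satisfies $\mu(T)\le2^pu_xd(x,C)^p\mu(T-x)$. A point of the second kind lies in a cluster missed by $C$ and is not the first point of $T$ there. It satisfies $\mu(T)\le4^pu_x\delta_x^p\mu(T-x)$. In both cases $T-x\in\mathcal F$. Hence the sum over $T$ is at most $(2^p\Phi^{\rm hit}(C)+4^p\,\mathrm{OPT})Z$. □

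Write $\omega_t=\omega(S_t)-\omega(S_{t-1})$. Lemma B.2, Equation (8), and $n_t+1\le2n_t$ give
$$\mathbb E[\omega_t\Phi(S_t)]\le3\cdot32^p\,n_t\,\mathrm{OPT}.\tag{9}$$

### B.3 Clusters That Are Missed

Fix $t\ge1$ and condition on $S_1,\dots,S_t$. Let $a=2\Phi(S_t)/N_t$, which is positive because $|S_t|<|\mathcal K|$. Call a cluster $A$ *cheap* if $\Phi_A(S_t)\le a$. For $S\supseteq S_t$, let $c(S)$ be the number of cheap clusters missed by $S$, and define
$$D(S)=c(S)+\omega(S)+j,\qquad I_A(S)=\mathbf 1[S\text{ misses }A\text{ and }\Phi_A(S)>4^pa].$$
At most $N_t/2$ clusters are not cheap, and $S_t$ misses at least $k-|S_t|=N_t-j$ clusters. Therefore
$$D(S_t)\ge N_t/2.\tag{10}$$

**Lemma B.3.** *If $C\supseteq S_t$, then $\mathbb E[I_A(S)/D(S)]\le I_A(C)/D(C)$ for every cluster $A$.*

*Proof.* If $I_A(C)=0$, then $I_A(S)=0$. So assume $I_A(C)=1$. In particular, $A$ is not cheap.

Let $\sigma(S)$ count the cheap clusters that are missed by $C$ and contain exactly one point of $S$. A newly hit cluster with two or more points adds at least one to the waste. Hence $D(C)\le D(S)+\sigma(S)$, and
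$$D(C)\,\mathbb E\frac{I_A(S)}{D(S)}\le\mathbb P[S\text{ misses }A]+\mathbb E\frac{I_A(S)\sigma(S)}{D(S)}.$$
It suffices to bound the last term by $\mathbb P[S\text{ hits }A]$.

Suppose $I_A(S)=1$, and let $y$ be the point of $S$ in one of the clusters counted by $\sigma(S)$. Since $y\notin C$, the set $S-y$ contains $S_t$. Applying Equation (5) twice gives
$$4^pa\,\mu(S)\le\Phi_A(S)\mu(S)\le2^p\sum_{x\in A}\mu(S+x)\le4^p\,u_yd(y,S_t)^p\sum_{x\in A}\mu(S+x-y).$$
The set $S'=S+x-y$ lies in $\mathcal F$ and meets $A$ exactly in $x$. Thus $(S',y)$ determines $(S,x,y)$. The point $y$ lies in a cheap cluster missed by $S'$, and $c(S')=c(S)+1\le D(S)$. Consequently,
$$a\sum_{S\in\mathcal F}\mu(S)\frac{I_A(S)\sigma(S)}{D(S)}\le\sum_{\substack{S'\text{ hits }A\\ c(S')\ge1}}\frac{\mu(S')}{c(S')}\sum_{\substack{B\text{ cheap}\\ S'\text{ misses }B}}\Phi_B(S_t)\le a\sum_{S'\text{ hits }A}\mu(S').$$
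Divide by $aZ$. □

### B.4 Combining the Bounds

*Proof of Theorem 5.2.* Let $W=\omega(S_R)=\sum_t\omega_t$. The final set misses $W+1-j$ clusters, so $\Phi^{\rm miss}(S_R)>0$ implies $W\ge j$. Let $\Psi=\Phi^{\rm miss}(S_R)/\max\{W,1\}$. Then
$$\Phi^{\rm miss}(S_R)=\sum_t\omega_t\Psi,\qquad \Psi\le\Phi(S_t)/j\quad\text{for every }t\ge1.$$

Fix $t$ and use the notation of Section B.3. When $\Psi>0$, at most $W$ clusters are missed, and $D(S_R)\le2W+1\le3W$. Separating the missed clusters according to $I_A(S_R)$ gives
$$\Psi\le4^pa+3\sum_A\Phi_A(S_t)\frac{I_A(S_R)}{D(S_R)}.$$
This also holds when $\Psi=0$. Apply Lemma B.3 to steps $t+1,\dots,R$, and then Equation (10). We obtain
$$\mathbb E[\Psi\mid S_1,\dots,S_t]\le(2\cdot4^p+6)\frac{\Phi(S_t)}{N_t}\le\tfrac72\,4^p\,\frac{\Phi(S_t)}{N_t}.$$
Since also $\Psi\le\Phi(S_t)/j$, we may replace $N_t$ by $\max\{N_t,j\}$ in the last bound. The value $\omega_t$ is determined by $S_1,\dots,S_t$. Equation (9) therefore gives
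$$\mathbb E\Phi^{\rm miss}(S_R)\le\tfrac{21}{2}\,128^p\sum_t\frac{n_t}{\max\{N_t,j\}}\,\mathrm{OPT}.$$
Adding Equation (8) proves Equation (7).

For the second statement, let $L=\lceil\rho^{1/R}\rceil$. Choose $N_0=\ell+1$, $N_t=\lceil N_{t-1}/L\rceil$ for $0<t<R$, and $N_R=1$. Set $n_t=N_{t-1}-N_t$ and omit empty batches. By induction, $N_t\le jL^{R-t}$ for $t<R$. Hence $n_t\le N_{t-1}\le L\max\{N_t,j\}$ for all $t\le R$. The sum in Equation (7) is at most $RL\le2R\rho^{1/R}$. □

## C Proofs for Stable Algorithms

### C.1 Lower Bound

*Proof of Theorem 5.3(a).* Let $\mathcal K=\mathcal X$ have $m=\ell+j$ points at mutual distance one, and put $s=m-k=2j-1$. Let $\lambda$ be any positive integer. From the output, choose by a fixed rule a set $M$ of $j$ locations that are not centers.

If $k+1<4j$, then $\rho<5$. With all weights equal to $\lambda$, the cost is at least $j\lambda\ge\mathrm{OPT}/2$, which suffices.

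Otherwise, let $L=\lfloor((k+1)/(4j))^{1/R}\rfloor\ge1$. Since $\rho=1+k/j\le5(k+1)/(4j)$, we have $L\ge\rho^{1/R}/10$. For $J\subseteq\mathcal X$, let $\mathbb P_J$ refer to the input with weight $\lambda$ on $J$ and $L\lambda$ elsewhere. Stability gives $\mathbb P_J[x\in M]\le L^R\,\mathbb P_{J-x}[x\in M]$ for $x\in J$. Since $|M|=j$ on every input,
$$\binom ms^{-1}\sum_{|J|=s}\sum_{x\in J}\mathbb P_J[x\in M]\le L^Rj\binom m{s-1}\binom ms^{-1}=\frac{L^Rjs}{k+1}\le\frac j2.$$
Thus some $J$ of size $s$ has $\mathbb E_J|M\setminus J|\ge j/2$. On this input the expected cost is at least $L\lambda j/2$, while $\mathrm{OPT}\le s\lambda\le2j\lambda$. The ratio is at least $L/4$. □

### C.2 Upper Bound

Here and in Appendix D, we use a polynomial-time nonprivate algorithm that, for any weights and any $k$, returns $k$ centers of cost at most $\gamma\,\mathrm{OPT}_k$. Local search achieves this with $\gamma$ depending only on $p$ (Gupta & Tangwongsan, 2008).

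*Proof of Theorem 5.3(b).* Theorem 5.1 covers $R=1$, so let $R\ge2$. Set $z_x=u_x\eta_x$, where the $\eta_x$ are independent and $\mathbb P[\eta_x\le t]=t^R/(1+t^R)$. The logarithm of the density of $\log\eta_x$ is $R$-Lipschitz, so releasing $z$ is $R$-stable. Also $\mathbb E\eta_x=\int_0^\infty(1+t^R)^{-1}dt\le2$.

Compute a $\gamma$-approximate $k$-set for $z$. Then add $j-1$ centers one at a time, each giving the largest decrease in $\Phi_z$. Return the resulting set $S$.

Let $G=\Phi_z(O)$. The largest available decrease does not grow as centers are added, and its first $j$ values sum to at most $\gamma G$. Hence no single center lowers $\Phi_z(S)$ by more than $\gamma G/j$.

For a nonempty cluster $A$ with center $o$, define
$$G_A=\sum_{x\in A}z_x\delta_x^p,\qquad g_A=\Big(\sum_{x\in A}z_xd(x,S)^p-G_A\Big)_+,\qquad\theta_A=\frac{\sum_{x\in A}u_x}{\sum_{x\in A}z_x}.$$
Adding $o$ lowers $\Phi_z(S)$ by at least $g_A$, so $g_A\le\gamma G/j$. Also $\sum_Ag_A\le\Phi_z(S)\le\gamma G$. The triangle inequality gives $d(o,S)^p\sum_{x\in A}z_x\le2^p(G_A+g_A)$. A second application gives
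$$\Phi_A(S)\le2^p\,\mathrm{OPT}_A+4^p\theta_A(G_A+g_A).$$
Let $L=2\rho^{1/R}$. Summing over clusters and using both bounds on $g_A$,
$$\Phi(S)\le2^p\,\mathrm{OPT}+4^p\sum_A\theta_AG_A+4^p\gamma G\Big(L+\frac1j\sum_A(\theta_A-L)_+\Big).\tag{11}$$

If $\theta_A>t$, then at least half of the $u$-weight of $A$ has $\eta_x<2/t$. Markov's inequality gives $\mathbb P[\theta_A>t]\le2(2/t)^R$. Integrating gives $\mathbb E(\theta_A-L)_+\le2L/\rho$. Since $k/j\le\rho$, both $\theta_A$ and the last bracket in Equation (11) have expectation at most $3L$.

These two quantities are nonincreasing in each $\eta_x$, while $G_A$ and $G$ are nondecreasing. By Harris's inequality for independent variables, the expectation of each product is at most the product of the expectations. Using $\mathbb EG_A\le2\,\mathrm{OPT}_A$, we conclude that
$$\mathbb E\Phi(S)\le\big(2^p+12\cdot4^p(1+\gamma)\rho^{1/R}\big)\mathrm{OPT}.\qquad\square$$

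## D Proofs for the Running Time

### D.1 Evaluating a Volume

We use the splitting theorem of Lovász (1979). Suppose a vertex $x$ of a multigraph has even degree, and every two other vertices are joined by $c\ge2$ edge-disjoint paths. Then the edges at $x$ can be paired so that replacing each pair $xy,xz$ by $yz$ preserves this property. Its use for relaxations of this kind follows Goemans & Bertsimas (1993).

*Proof of Proposition 6.1.* Add a root to $S$. Give edges within $S$ cost $d_r$, and give edges to the root cost $r/2$. Let $P'_r(S)$ be the minimum cost of nonnegative edge capacities under which every cut has capacity at least two. This linear program is solvable in polynomial time.

We claim that $P'_r$ satisfies Equation (4). For the upper bound, attach $x$ with capacity two to the root or to its nearest neighbor.

For the lower bound, take a rational optimum for $S+x$. Multiply it by a positive integer $M$ that makes all capacities even integers, and split off $x$ with $c=2M$. There are at least $M$ pairs. A pair with both other endpoints in $S$ saves at least $\max\{0,2\min\{h,r\}-r\}$, as in Section 4.1. A pair involving the root saves at least $\min\{h,r\}$. Discarding loops and dividing by $M$ gives a feasible solution for $S$ and proves the claim.

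Let $2^a$ be the largest power of two not exceeding the minimum distance in $\mathcal X$. Let $2^b$ be the smallest power of two that is at least twice the diameter. Define
$$\log_2V'(S)=(a-2)|S|+\sum_{i=a}^b2^{-i}P'_{2^i}(S).$$
The sum has polynomially many terms. Write $h=d(x,S)=2^st$ with $s$ an integer and $1\le t<2$. After weighting by $2^{-i}$, the lower bounds in Equation (4) sum to $s-a+t$, and the upper bounds sum to at most $s-a+2+t$. Hence
$$s+t-2\le\log_2\frac{V'(S+x)}{V'(S)}\le s+t.$$
The result follows from $0.94\,t\le2^{t-1}\le t$ on $[1,2]$. □

### D.2 Drawing the Sample

*Proof of Proposition 6.2.* For $1\le i<\ell$, compute an $i$-set $O_i$ with $\Phi(O_i)\le\gamma\,\mathrm{OPT}_i(u)$. These sets are not released.

Give each $\ell$-set $S$ a canonical order $x_1,\dots,x_\ell$, constructed backwards. When $i+1$ points remain, two of them share a nearest center in $O_i$. So some remaining point $x$ is within $2d(x,O_i)$ of another. Remove the first such point in a fixed order and call it $x_{i+1}$. Theorem 4.1 gives
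$$V(S)\le U(S):=\prod_{i=1}^{\ell-1}4\,d(x_{i+1},O_i).$$

In one trial, independently draw $x_1$ in proportion to $u_x$, and each $x_{i+1}$ in proportion to $u_xd(x,O_i)^p$. Reject unless the points are distinct and form a set $S$ in canonical order. In that case, accept with probability $(V(S)/U(S))^p$. A trial returns $S$ with probability
$$\frac{\mu(S)}{4^{p(\ell-1)}Z_1\prod_{i<\ell}\Phi(O_i)},$$
so the accepted sample has the required distribution. Equation (6) gives $\Phi(O_i)\le\gamma\,2^p(i+1)Z_{i+1}/Z_i$. The product telescopes, and a trial succeeds with probability at least $1/\big(\ell!\,(8^p\gamma)^{\ell-1}\big)$.

After polynomial preprocessing, each draw takes constant time using alias tables. As a function of $r$, $P_r(S)$ is the minimum of at most $\ell\cdot\ell!$ affine functions. The integral in Equation (2) can therefore be evaluated in $\ell^{O(\ell)}$ operations. □
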